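\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\ci{\!\perp\!}
\def\bP{{\mathbf P}}
\def\bS{{\mathbf S}}
\def\bT{{\mathbf T}}
\def\bU{{\mathbf U}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bC{{\mathbf C}}

\begin{document}

\title[]{Reordering Bayesian Network Structures One Interchange at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that we are given a Bayesian network structure and a node ordering, and that we want the minimal directed independence map of the former relative to the latter. Pe\~na proved that two algorithms of Matzkevich and Abramson, Methods A and B, compute this map once their initialization is corrected. We give a short proof of his theorem. Both methods sort a node ordering by interchanging neighbors, and we show that after every interchange the current graph is the minimal directed independence map relative to the current ordering. Each step concerns only two parent sets, and is settled by concatenating routes in the input graph. The proof handles both methods at once and uses no part of Chickering's proof of Meek's conjecture. That result follows as a corollary, together with Chickering's bound on the number of operations.
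\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network is a directed and acyclic graph (DAG), which encodes conditional independences through separation. A common way of merging the structures supplied by several experts is to rewrite them all according to one node ordering $\alpha$ and to take the union of the results. Rewriting a DAG $G$ means computing $G_{\alpha}$, its minimal directed independence (MDI) map relative to $\alpha$. \citet{MA1993} proposed two algorithms for this task, Methods A and B, which proceed by covering and reversing arcs. \citet{Pena2011a} found a counterexample to both and repaired their common initialization. His main result, Theorem 5 in the arXiv version, is that the repaired methods return $G_{\alpha}$. This paper gives a simpler proof of that theorem.

Both methods maintain a node ordering $\beta$, which they sort into $\alpha$, and a DAG $K$, which starts as $G$. Earlier arguments compare $K$ with the final answer: They show that every separation in $G_{\alpha}$ still holds in $K$. This involves arbitrary conditioning sets and routes in a graph that keeps changing. We show instead that $K=G_{\beta}$ after every interchange. This invariant is easier to maintain, because an interchange alters the predecessors of only two nodes, and because all the routes needed lie in the fixed graph $G$.

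The closest earlier works are the following. \citet{MA1993} introduce the comparison with $G_{\alpha}$ in their sketch of a proof. \citet{Pena2011a} carries it out. He first reduces both methods to a variant of Method B through three lemmas on rearranging executions. He then uses an induction on the occurrences of an added arc in a route, nested within an induction on the execution, and a case analysis three levels deep. The hardest case invokes Lemma 29 and adapts part of Lemma 30 in \citep{Chickering2002}. The extension to chain graphs in \citep{Pena2011b} has the same design, and we know of no other complete proof. Our proof needs neither the reductions, nor the inner induction, nor Chickering's lemmas.

Several of our ingredients are known. \citet{Bouckaert1992} studies how an MDI map changes when two neighbors in the ordering are interchanged, and observes that the change resembles an arc reversal but may differ from it. That only two parent sets are affected is also the basis of the search in \citep{TK2005}. \citet{SWU2021} and \citet{LAR2022} study walks through the MDI maps of different orderings, but their consistency proofs take Chickering's theorem as an input. Joining two active routes at a common end is a standard device, which appears for instance in \citep[Claim 1]{MA1993}. What we add is a pair of conditions under which the interchange and the arc reversal agree, and the observation that the corrected methods always satisfy them.

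Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:methods} describes the methods. Section \ref{sec:interchange} analyzes a single interchange. Section \ref{sec:correctness} proves the theorem and deduces Meek's conjecture. Section \ref{sec:discussion} contains some final remarks. Three auxiliary lemmas have their short proofs in the appendix.

\section{Preliminaries}\label{sec:preliminaries}

All DAGs and node orderings are over the same finite set of nodes. We write $A <_{\beta} B$ when $A$ precedes (is to the left of) $B$ in the ordering $\beta$, and we let $Pre_{\beta}(B)=\{A : A <_{\beta} B\}$. The set of parents of $B$ in a DAG $G$ is $Pa_G(B)$. We call $G$ and $\beta$ {\em consistent} if $Pa_G(B) \subseteq Pre_{\beta}(B)$ for all $B$. A {\em sink} is a node without children. An arc $Y \rightarrow Z$ is {\em covered} if $Pa_G(Z)=Pa_G(Y) \cup \{Y\}$, and to {\em cover} it is to add the fewest arcs that make it covered. Hence, covering and reversing $Y \rightarrow Z$ gives $Z$ the parents $(Pa_G(Y) \cup Pa_G(Z)) \setminus \{Y\}$, gives $Y$ these parents and $Z$, and changes nothing else.

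A {\em route} in $G$ is a sequence of nodes, repetitions allowed, in which consecutive nodes are joined by an arc. We write $\rho \cup \sigma$ for the route $\rho$ followed by the route $\sigma$, and $\overline{\rho}$ for $\rho$ read backwards. A route is {\em descending} if all its arcs point forward, and then its last node is a {\em descendant} of its first. In particular, every node is its own descendant. An occurrence of a node in a route is {\em inner} if it is neither the first nor the last term. An inner occurrence of $C$ is a {\em collider} if it has the form $A \rightarrow C \leftarrow B$, where $A=B$ is allowed. A route is {\em $\bS$-active} if its colliders are in $\bS$ and its other inner occurrences are outside $\bS$. Nothing is required of the two ends, so every subroute of an $\bS$-active route is $\bS$-active.

For disjoint sets of nodes, the {\em separation} $\bA \ci_G \bB | \bS$ means that no $\bS$-active route in $G$ joins $\bA$ and $\bB$. This is the form of d-separation used in \citep{Pena2011a}. It satisfies the graphoid properties \citep{Pearl1988}, of which we use {\em weak union} and {\em intersection}. With juxtaposition denoting union, they read
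\begin{align*}
\bA \ci_G \bB\bC | \bS \ &\Rightarrow\ \bA \ci_G \bB | \bS\bC,\\
\bA \ci_G \bB | \bS\bC \ \land\ \bA \ci_G \bC | \bS\bB \ &\Rightarrow\ \bA \ci_G \bB\bC | \bS.
\end{align*}

Let $I(G)$ be the set of separations in $G$. A DAG $H$ is an {\em MDI map} of $G$ if $I(H) \subseteq I(G)$ and this inclusion fails whenever an arc is deleted from $H$. For each ordering $\beta$, exactly one MDI map $G_{\beta}$ of $G$ is consistent with $\beta$, and $Pa_{G_{\beta}}(B)$ is the smallest $\bT \subseteq Pre_{\beta}(B)$ such that $B \ci_G Pre_{\beta}(B) \setminus \bT | \bT$ \citep[Theorems 4 and 9]{Pearl1988}. We call $G_{\beta}$ the MDI map of $G$ {\em relative to $\beta$}. If $H$ is consistent with $\beta$ and $I(H) \subseteq I(G)$, then $G_{\beta}$ is a subgraph of $H$, since we can delete arcs from $H$ until an MDI map remains.

The following lemma restates in terms of routes the well-known pairwise description of $G_{\beta}$, used for instance by \citet{RU2018}.

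\begin{lem}\label{lem:arcs}
Let $A <_{\beta} B$. Then, $A \rightarrow B$ is in $G_{\beta}$ iff $G$ has a $Pre_{\beta}(B)$-active route from $A$ to $B$. Moreover, $G_{\beta}=G$ whenever $\beta$ is consistent with $G$.
\end{lem}

\section{Methods A and B are Sorting Algorithms}\label{sec:methods}

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Construct $\beta$($G$, $\alpha$)}\\
1 & Start with $\beta$ empty and $G'=G$\\
2 & While $G'$ has some node\\
3 & \hspace{0.4cm} Select the sink $A$ of $G'$ that comes last in $\alpha$\\
4 & \hspace{0.4cm} Put $A$ at the left end of $\beta$, and delete it from $G'$\\
5 & \hspace{0.4cm} While $A$ has a right neighbor $B$ in $\beta$ with $A \notin Pa_G(B)$ and $B <_{\alpha} A$\\
6 & \hspace{0.8cm} Swap $A$ and $B$ in $\beta$\\
7 & Output $\beta$\\
\\
& \underline{Interchange($Y$, $Z$)}\\
1 & If $K$ has the arc $Y \rightarrow Z$, cover it and reverse it\\
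2 & Swap $Y$ and $Z$ in $\beta$\\
\\
& \underline{Method A($G$, $\alpha$)}\\
1 & Start with $\beta=$ Construct $\beta$($G$, $\alpha$) and $K=G$\\
2 & While $\beta \neq \alpha$\\
3 & \hspace{0.4cm} Select the right node $Z$ of the leftmost descent of $\beta$\\
4 & \hspace{0.4cm} While $Z$ has a left neighbor $Y$ in $\beta$ with $Z <_{\alpha} Y$, Interchange($Y$, $Z$)\\
5 & Output $K$\\
\\
& \underline{Method B($G$, $\alpha$)}\\
1 & Start with $\beta=$ Construct $\beta$($G$, $\alpha$) and $K=G$\\
2 & While $\beta \neq \alpha$\\
3 & \hspace{0.4cm} Select the left node $Y$ of the leftmost descent of $\beta$\\
4 & \hspace{0.4cm} While $Y$ has a right neighbor $Z$ in $\beta$ with $Z <_{\alpha} Y$, Interchange($Y$, $Z$)\\
5 & Output $K$\\
\\
\hline
\end{tabular}
\caption{The corrected Methods A and B. A descent of $\beta$ is a pair of neighbors in $\beta$ that appear in the opposite order in $\alpha$.}\label{fig:methods}
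\end{figure}

Figure \ref{fig:methods} shows the corrected algorithms of \citet{Pena2011a}, written with loops instead of jumps. His correction is line 3 of Construct $\beta$, where the original version accepted any sink. We have made two changes of notation. The methods modify a copy $K$ of the input, so that $G$ always denotes the input DAG. Also, in both methods, $Y$ is the node that moves right in an interchange and $Z$ is the node that moves left.

We need one fact about the initial ordering and one about the order of the interchanges. Neither involves separation.

\begin{lem}\label{lem:beta}
The ordering $\beta_0$ returned by Construct $\beta$($G$, $\alpha$) is consistent with $G$. If $Y <_{\beta_0} Z$, then $Y$ has a descendant in $G$ that either equals $Z$ or precedes $Z$ in both $\beta_0$ and $\alpha$.
\end{lem}

\begin{lem}\label{lem:right}
Whenever Method A or B calls Interchange($Y$, $Z$), every node that precedes $Y$ in the current $\beta$ also precedes $Y$ in $\alpha$.
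\end{lem}

\section{Two Conditions Make an Interchange Preserve Minimality}\label{sec:interchange}

The next lemma is the core of the proof. All its routes and descendants are in $G$.

\begin{lem}\label{lem:interchange}
Let $Y$ be the left neighbor of $Z$ in an ordering $\beta$, let $\gamma$ result from swapping them, and let $\bP=Pre_{\beta}(Y)$. Assume that
\begin{itemize}
\item[(i)] $Y$ has a descendant in $\bP \cup \{Z\}$, and
\item[(ii)] $Z$ has no descendant in $\bP \cup \{Y\}$.
\end{itemize}
If $Y \rightarrow Z$ is in $G_{\beta}$, then covering and reversing it turns $G_{\beta}$ into $G_{\gamma}$. Otherwise, $G_{\beta}=G_{\gamma}$.
\end{lem}

\begin{proof}

If $Y \rightarrow Z$ is not in $G_{\beta}$, then $G_{\beta}$ is an MDI map consistent with $\gamma$, so it equals $G_{\gamma}$. Assume now that the arc is present. Nodes other than $Y$ and $Z$ have the same predecessors in $\beta$ and $\gamma$, and hence the same parents in $G_{\beta}$ and $G_{\gamma}$.

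Call a route a {\em link} if it is $\bP$-active and has no inner occurrence of $Y$ or $Z$. The predecessor sets of $Y$ and $Z$ in the two orderings are $\bP$, $\bP \cup \{Y\}$ and $\bP \cup \{Z\}$, and using any of them in place of $\bP$ defines the same links. So, for $X \in \bP$, Lemma \ref{lem:arcs} gives the following in both $G_{\beta}$ and $G_{\gamma}$.
\begin{itemize}
\item[(a)] If $X$ has a link to $W \in \{Y,Z\}$, then $X$ is a parent of $W$.
\item[(b)] If $X$ is a parent of some node in $\{Y,Z\}$, then $X$ has a link to some node in $\{Y,Z\}$: Cut the active route from $X$ where it first meets this set.
\end{itemize}
Let $\bU$ consist of the nodes in $\bP$ that have a link to $Y$ or $Z$. By (a) and (b), covering and reversing $Y \rightarrow Z$ in $G_{\beta}$ gives $Z$ the parents $\bU$, and $Y$ the parents $\bU \cup \{Z\}$. We must show that these are their parents in $G_{\gamma}$.

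Since $Y \rightarrow Z$ is in $G_{\beta}$, there is a $(\bP \cup \{Y\})$-active route from $Y$ to $Z$. A shortest such route $\rho$ is a link, so $Z \rightarrow Y$ is in $G_{\gamma}$ by Lemma \ref{lem:arcs}. In view of (b), it remains to show that each $X \in \bU$ is a parent of both $Y$ and $Z$ in $G_{\gamma}$. Take a link $\sigma$ from $X$ to one of them. By (a), $X$ is a parent of that one, and we obtain the other arc from Lemma \ref{lem:arcs} as follows.

\begin{description}

\item[Case 1] $\sigma$ ends in $Z$. The last arcs of $\sigma$ and $\rho$ both point into $Z$. Otherwise, we could walk from $Z$ along one of these links, in the direction of the arcs, until we reach a collider or the other end. That node is in $\bP \cup \{Y\}$, contrary to (ii). Hence, $Z$ is a collider in $\sigma \cup \overline{\rho}$, which is therefore a $(\bP \cup \{Z\})$-active route from $X$ to $Y$. So $X \rightarrow Y$ is in $G_{\gamma}$.

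\item[Case 2] $\sigma$ ends in $Y$. By (i), there is a shortest descending route $\delta$ from $Y$ to $\bP \cup \{Z\}$. It starts with an arc out of $Y$ and has no inner node in $\bP$. If $\delta$ ends in $Z$, then $\sigma \cup \delta$ is a $\bP$-active route from $X$ to $Z$. If $\delta$ ends in $\bP$, then $\sigma \cup \delta \cup \overline{\delta} \cup \rho$ is such a route, because the end of $\delta$ is a collider in it and the two occurrences of $Y$ are not. So $X \rightarrow Z$ is in $G_{\gamma}$. \qedhere

\end{description}

\end{proof}

Neither condition can be dropped. Only (i) fails when $G$ is $X \rightarrow Y \leftarrow W \rightarrow Z$ and $\beta=(X,Y,Z,W)$, and then the reversal retains the arc $X \rightarrow Z$, which is not in $G_{\gamma}$. Only (ii) fails when $G$ is $Y \rightarrow Z \rightarrow X$ and $\beta=(X,Y,Z)$, and then the reversal retains the arc $X \rightarrow Y$, which is not in $G_{\gamma}$.

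\section{Methods A and B Preserve Minimality}\label{sec:correctness}

We can now prove the theorem of \citet{Pena2011a}.

\begin{thm}\label{the:correctness}
For every DAG $G$ and node ordering $\alpha$, Method A($G$, $\alpha$) and Method B($G$, $\alpha$) halt and return $G_{\alpha}$. Moreover, $K=G_{\beta}$ holds initially and after every interchange.
\end{thm}

\begin{proof}

An interchange puts one pair of nodes in the order they have in $\alpha$, and does not affect the order of any other pair. Thus,
\begin{itemize}
\item[($*$)] once two nodes are ordered in $\beta$ as in $\alpha$, they remain so.
\end{itemize}
In particular, no pair is interchanged twice. Each pass through lines 3-4 performs some interchange, so both methods halt, and they do so with $\beta=\alpha$. It is therefore enough to prove the second assertion.

Initially, $K=G=G_{\beta_0}$ by Lemmas \ref{lem:arcs} and \ref{lem:beta}. By induction, we only need to verify the two conditions of Lemma \ref{lem:interchange} at each call to Interchange($Y$, $Z$). Let $\beta$ be the ordering at the time of the call, and let $\bP=Pre_{\beta}(Y)$. Since $Z <_{\alpha} Y$, it follows from ($*$) that $Y$ has preceded $Z$ in every ordering so far.

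For (i), Lemma \ref{lem:beta} provides a descendant $D$ of $Y$ in $G$ that equals $Z$ or precedes $Z$ in both $\beta_0$ and $\alpha$. In the latter case, $D$ still precedes $Z$ in $\beta$ by ($*$), and $D \neq Y$ because $Z <_{\alpha} Y$. So $D \in \bP \cup \{Z\}$.

For (ii), observe that $Z$ has never moved right. Indeed, $Y$ would have preceded $Z$ at that moment, and Lemma \ref{lem:right} would give $Y <_{\alpha} Z$. So all the nodes in $\bP \cup \{Y\}$ already preceded $Z$ in $\beta_0$. As $\beta_0$ is consistent with $G$, none of them is a descendant of $Z$ in $G$.
\end{proof}

\citet[Corollary 1]{Pena2011a} noticed that the theorem implies the conjecture of \citet{Meek1997}, first proven by \citet[Theorem 4]{Chickering2002}. We repeat his deduction, adding a count that recovers Chickering's bound.

\begin{cor}\label{cor:meek}
Let $G$ and $H$ be DAGs with $I(H) \subseteq I(G)$. Suppose that $r$ arcs of $H$ appear reversed in $G$, and that $m$ arcs of $H$ join nodes that are not adjacent in $G$. Then, at most $r+2m$ arc additions and covered arc reversals transform $G$ into $H$ in such a way that every intermediate graph $K$ is a DAG with $I(H) \subseteq I(K)$.
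\end{cor}

\begin{proof}

Choose $\alpha$ consistent with $H$, so that $G_{\alpha}$ is a subgraph of $H$. Run Method A, inserting the covering arcs one by one, to reach $G_{\alpha}$. Then, insert the remaining arcs of $H$. Every graph along the way is consistent with one of the orderings visited, so it is a DAG. Adding an arc creates no separation, and reversing a covered arc leaves the set of separations unchanged \citep[Lemma 1]{Chickering1995}. Thus, $I(K)$ never grows, and so it always contains its final value $I(H)$.

No adjacency is ever lost, so there are exactly $m$ additions. No pair is interchanged twice, so the reversals affect, once each, $r$ arcs of $G$ and at most $m$ added arcs.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the corrected Methods A and B pass from one MDI map of $G$ to another at every interchange. The proof also explains what each part of the methods is for. Pe\~na's choice of sink guarantees condition (i) of Lemma \ref{lem:interchange}, while starting from the leftmost descent guarantees condition (ii).

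The proof of Theorem \ref{the:correctness} applies unchanged to any procedure that sorts $\beta_0$ into $\alpha$ by interchanging descents and that has the property in Lemma \ref{lem:right}. This includes Methods A2 and B2, the variants that \citet{Pena2011a} shows to run in cubic time. Method A2 inserts each node in turn into an initial segment that is already sorted. Method B2 moves each node right to its final position, beginning with the last node of $\alpha$. So all four methods return the same DAG, and the three lemmas with which the original proof begins become consequences of ours. We have not examined whether the chain graph version in \citep{Pena2011b} can be shortened in the same way.

\section*{Appendix: Proofs of Lemmas \ref{lem:arcs}-\ref{lem:right}}

\begin{proof}[Proof of Lemma \ref{lem:arcs}]

Let $\bS=Pre_{\beta}(B)$ and $\bT=Pa_{G_{\beta}}(B)$, so that $B \ci_G \bS \setminus \bT | \bT$. If $A \notin \bT$, then weak union gives $B \ci_G A | \bS \setminus \{A\}$. If $A \in \bT$, then this last separation fails, since otherwise intersection would give $B \ci_G (\bS \setminus \bT) \cup \{A\} | \bT \setminus \{A\}$, contrary to the minimality of $\bT$. Hence, $A \in \bT$ iff some route from $A$ to $B$ is $(\bS \setminus \{A\})$-active. This holds iff some route from $A$ to $B$ is $\bS$-active, because a route of either kind can be started at its last visit to $A$.

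If $\beta$ is consistent with $G$, then $G_{\beta}$ is a subgraph of $G$. Every arc of $G$ is a route without inner nodes, so it is in $G_{\beta}$ by the first part.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:beta}]

We first show that line 6 of Construct $\beta$ is never executed. If it has not been executed so far, then the node $B$ in line 5 is the one selected just before $A$. If $A \notin Pa_G(B)$, then $A$ was already a sink when $B$ was selected, and so $A <_{\alpha} B$. Thus, the test in line 5 fails.

Consequently, $\beta_0$ lists the nodes in reverse order of selection. It is consistent with $G$ because each node is selected after its children. When $Z$ is selected, the nodes of $G'$ are $Z$ and those in $Pre_{\beta_0}(Z)$, among them $Y$. Following arcs of $G'$ from $Y$ leads to a sink $D$ of $G'$. If $D \neq Z$, then $D <_{\beta_0} Z$, and $D <_{\alpha} Z$ by line 3.
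\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:right}]

When line 3 is executed, the initial segment of $\beta$ that ends with the left node of the leftmost descent is ordered as in $\alpha$. In Method A, $Z$ then moves left through this segment, so $Y$ and its predecessors always form an initial part of the segment. In Method B, $Y$ is the last node of the segment, and each further predecessor that it acquires precedes it in $\alpha$ by the test in line 4.
\end{proof}

\end{document}
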